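# Deterministic marginal inference in Latent Dirichlet Allocation in subexponential time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ observations come from an unknown mixture of $m$ known causes, with a Dirichlet prior on the mixture. How fast can we compute their probability, and the posterior mean of the mixture, if we want a guaranteed error and no random numbers? Maennel's exact algorithm is linear in $m$, but exponential in $n$ or in the tree width of an interaction graph.

We show that the exponential dependence disappears if we accept a relative error $\epsilon$ and all Dirichlet parameters are at least $1$. One pass over the causes and time $m\cdot\exp(\tilde O(n^{9/10}))$ suffice, whatever the causes and observations are. If the parameters are at least $a>1$, the exponent $9/10$ improves to $3/(a+3)$. If in addition each cause can explain only polylogarithmically many observations, the time is quasi-polynomial, regardless of the tree width. For unrestricted priors, we show that one pass needs exponential memory even to get within a factor $2$.

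## 1 Problem description

Let $z_1,\dots,z_m$ be the causes and $w_1,\dots,w_n$ the observations, and write $\beta_{ij}=\beta(w_i|z_j)$. In Latent Dirichlet Allocation [3] the mixture $\theta$ has the prior $Dir(\alpha_1,\dots,\alpha_m)$. We want the probability

$$p=\mathbb E_{\theta\sim Dir(\alpha)}\prod_{i=1}^n\sum_{j=1}^m\beta_{ij}\theta_j$$

and the Bayesian estimate $\mathbb E[\theta_j|w_1,\dots,w_n]$.

Put $|\alpha|=\sum_j\alpha_j$ and $\langle\beta_J\rangle=\sum_j\alpha_j\prod_{i\in J}\beta_{ij}$. Maennel [1] shows that $p=\tilde p\cdot\Gamma(|\alpha|)/\Gamma(|\alpha|+n)$, where

$$\tilde p=\mathbb E\prod_{i}\sum_j\beta_{ij}\theta_j=\sum_{\pi}\prod_{J\in\pi}(|J|-1)!\,\langle\beta_J\rangle. \tag{1}$$

Here the $\theta_j$ are independent $\Gamma(\alpha_j,1)$ variables, and $\pi$ runs over the partitions of $\{1,\dots,n\}$. He evaluates (1) in time $O(3^n+m2^n)$. His reasons for wanting an exact formula are that sampling gives a random answer, and that Variational Bayes can be far off already for two observations.

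A deterministic algorithm with a guaranteed relative error would meet both objections. We ask whether it must still be exponential in $n$.

From now on, to *approximate* a number means to compute it deterministically with relative error at most $\epsilon\le1/2$. Time counts arithmetic operations, and $\tilde O$ hides a fixed power of $\log(n/\epsilon)$. We assume that all $\langle\beta_i\rangle>0$, since otherwise $p=0$.

## 2 Our contributions

**On the positive side**, we approximate both $p$ and the Bayesian estimate within the following bounds.

| Assumption | Time | Theorems |
|---|---|---|
| all $\alpha_j\ge1$ | $m\cdot\exp(\tilde O(n^{9/10}))$ | 1a, 1' |
| all $\alpha_j\ge a>1$ | $m\cdot\exp(\tilde O(n^{3/(a+3)}))$ | 1b, 1' |
| all $\alpha_j\ge a>1$, each cause explains at most $\Delta$ observations | $m\cdot\exp(\tilde O(\Delta^3))$ | 3, 3' |

The first line includes the uniform prior. The first two lines assume nothing about $\beta$. All algorithms read the causes once.

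The posterior is log-concave in these cases, but it can be badly conditioned, it has a hard boundary, and its dimension is unrelated to $n$. We deal with this by using that all terms of (1) are nonnegative. This lets us sum out most causes, and replace the priors of the others by smooth densities with nearly the same moments. A few exceptional causes are enumerated. For the smooth integral that remains, we simulate a sampler symbolically.

**On the negative side**, some condition on the prior is necessary. Without one, a single pass needs $\Omega(2^n/\sqrt n)$ bits even for a rough approximation (Theorem 2).

## 3 Related work

Besides (1), Maennel [1] gives an exact algorithm that is exponential only in the tree width. He also proves that exact one-pass algorithms built from Lipschitz functions must store $2^n-1$ numbers. Partition sums like (1) go back to Lo [4].

Sontag and Roy [2] observe that $\alpha_j\ge1$ allows sampling in randomized polynomial time, and show that sampling is NP-hard for extremely small $\alpha_j$. We know of no published deterministic approximation of $p$ in time $2^{o(n)}\mathrm{poly}(m)$ for arbitrary $\beta$.

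Log-concavity alone is not enough, since deterministic volume approximation from a membership oracle takes exponential time [5]. For explicit polytopes, Barvinok and Rudelson [6] obtain a factor exponential in the codimension. Guo and N [7] and Barvinok [8] obtain relative error $\epsilon$ for certain integrals with weak interactions. We make no such assumption.

Section 5 combines several known ideas:

- Galerkin approximation by Hermite polynomials [9];
- moment relaxations [10];
- the implicit Langevin algorithm [11];
- a higher-order form of Bach's variant of self-concordance [12].

The Schwarz lemma argument in the proof of Lemma 3 follows Eskenazis and Ivanisvili [13].

## 4 Summing out the light causes

Define the *load* of cause $j$ as $q_j=\sum_i\beta_{ij}/\langle\beta_i\rangle$, so that $\sum_j\alpha_jq_j=n$. Fix $0<\kappa\le1/4$. Call a cause *light* if $q_j\le\kappa$, and *heavy* otherwise. The heavy causes have total prior weight at most $n/\kappa$.

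Let $\langle\beta_J\rangle'$ be the part of $\langle\beta_J\rangle$ that comes from light causes. For $U\subseteq\{1,\dots,n\}$, let $b(U)$ be the sum of $\prod_{J\in\pi}(|J|-1)!\langle\beta_J\rangle'$ over the partitions $\pi$ of $U$ without singletons. Put

$$\beta_{i0}=\langle\beta_i\rangle',\qquad \ell_i(\theta)=\beta_{i0}+\sum_{j\text{ heavy}}\beta_{ij}\theta_j,\qquad I_U=\mathbb E\prod_{i\notin U}\ell_i(\theta).$$

**Lemma 1.** *We have $\tilde p=\sum_Ub(U)I_U$. The terms with $|U|>6\kappa n+\log_2(1/\epsilon)$ add up to at most $\epsilon\tilde p$.*

(Proof in appendix B.)

So we need only $\exp(\tilde O(1+\kappa n))$ terms, and their coefficients $b(U)$ take time $m\cdot\exp(\tilde O(1+\kappa n))$.

One pass is enough to collect the data. Compute the loads from the causes read so far, with $0/0=0$. These loads can only decrease. Keep the currently heavy causes in a list, which has length at most $n/\kappa$ when all $\alpha_j\ge1$. As soon as a cause becomes light, add it to the required sums $\langle\beta_J\rangle'$ and discard it.

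It remains to approximate integrals over $d$ causes of the form

$$I=\mathbb E\prod_i\ell_i(\theta)=\sum_{y}\prod_i\beta_{iy_i}\prod_{j=1}^d\frac{\Gamma(\alpha_j+k_j)}{\Gamma(\alpha_j)},\qquad \sum_j\alpha_j\le n/\kappa. \tag{2}$$

Here $y_i\in\{0,\dots,d\}$, and $k_j$ counts the indices $i$ with $y_i=j$.

By the *posterior* we mean the following joint law. Choose $y$ in proportion to its term in (2), and then choose independent $\theta_j\sim\Gamma(\alpha_j+k_j,1)$. The density of $\theta$ is then proportional to the prior times $\prod_i\ell_i$.

We may always *subdivide* a cause into copies whose parameters add up to $\alpha_j$. This does not change $I$.

## 5 Sampling without random numbers

Let $N$ be the larger of $n/\epsilon$ and a sufficiently large constant. We write "poly" for $N^{O(1)}$, and $c,C$ for positive constants.

Say that a convex function $\phi:\mathbb R\to\mathbb R$ has *scale* $\rho$ if $\phi''$ extends holomorphically to the strip $|\mathrm{Im}\,z|\le\rho$ and

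$$|\phi''(z)|\le2\phi''(t)\qquad\text{for all real }t\text{ and }|z-t|\le\rho.$$

In this section we consider potentials on $\mathbb R^d$ of the form

$$V(x)=\sum_{j=1}^M\phi_j(v_j\cdot x),\qquad |v_j|\le1,\qquad\nabla^2V\succeq \mathrm{Id}, \tag{3}$$

where each $\phi_j$ has scale $1/L$ with $L\ge1$. We assume that $d$, $M$, $L$, $|\phi_j(0)|$, $|\phi_j'(0)|$ and $\sup\phi_j''$ are at most poly. We also assume that $\phi_j(t)$ can be evaluated within $\delta$ in time polynomial in $N$, $|t|$ and $1/\delta$.

A randomized algorithm could sample from $e^{-V}$ by solving

$$X_0=0,\qquad X_t+\eta\nabla V(X_t)=X_{t-1}+\sqrt{2\eta}\,G_t\quad(t=1,\dots,T) \tag{4}$$

with independent standard Gaussian vectors $G_t$. We regard $X_t$ as a function of $G=(G_1,\dots,G_T)$. Its derivatives have bounds that do not depend on $d$, $M$, $\eta$ or $T$.

**Lemma 2.** *Let $u=v\cdot X_t$ with $|v|\le1$. Then $u$ is $\sqrt2$-Lipschitz. If $F$ is holomorphic with $|F(z)|\le A(1+|z|)$ on $|\mathrm{Im}\,z|\le1/(6L)$, then for all $k\ge1$*

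$$|\nabla_G^kF(u)|\le A(2+|u|)(CL)^kk!.$$

(Proof in appendix C.) Such functions are close to polynomials of low degree.

**Lemma 3.** *Let $f$ be a smooth function of $G$ with $\|f\|_6\le A$ and $\|\nabla^kf\|_2\le AL^kk!$ for all $k\ge1$. For every $k\ge1$ there is a polynomial $Q$ of degree $O(L^3k^4)$ with $\|f-Q\|_4\le2^{-k}A$.*

(Proof in appendix D.) We can therefore run (4) on the coefficients of polynomials.

**Lemma 4.** *For $V$ as in (3), the number $\log\int e^{-V}$ can be computed deterministically to any accuracy $1/\mathrm{poly}$ in time $\exp(O(L^3\log^5N))$.*

(Proof in appendix E. Each step of (4) becomes a convex program, so that errors add up instead of multiplying.)

## 6 Softening the prior

Lemma 4 does not apply to (2), because of the boundary at $\theta_j=0$. We replace this boundary by a smooth wall.

Let $\sigma(t)=1/(1+e^{-t})$, and define $\psi$ by $\psi''=\sigma^2$ and $\psi(-\infty)=\psi'(-\infty)=0$. Let $B$ be a sufficiently large power of $N$, and then let the integer $\Lambda$ be a sufficiently large multiple of $\log N$. We call a quantity *negligible* if these choices make it smaller than any prescribed $1/\mathrm{poly}$.

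For $0<r\le1/3$ and $R\ge\Lambda$, with $1/r$ and $R$ at most poly, put

$$h(t)=B\,\psi\big(\Lambda(2-t/r)\big)+B\,\psi(t-2R).$$

Since $\psi(t)\le e^{2t}$ everywhere and $\psi''(t)\ge1/4$ for $t\ge0$, we have:

- $h$ is negligible on $[3r,R]$;
- $h''\ge B/4$ outside $[2r,2R]$;
- $h\ge B(1+y)^2/8$ at distance $y>0$ from $[r,3R]$.

Fix $0\le\nu\le1$ and put $H(t)=\nu t^2+h(t)$. We split an unnormalized Gamma density $f(t)=t^{\alpha-1}e^{-bt}$ into its *soft part* $fe^{-H}$ and its *remainder* $f\cdot(1-e^{-H})$.

By (2), only the moments of $f$ matter, and only up to relative error. For $\alpha>1$, a small correction of the soft part restores them.

**Lemma 5.** *Fix $a>1$. Let $a\le\alpha\le4$, $b=1$, $\nu=0$ and $r=\Lambda^{-9}$. There is an efficiently computable $\xi:\mathbb R\to[-\frac12,\frac12]$ with the following properties, where $\delta$ is negligible.*

*a) The $k$-th moment of $fe^{-h}(1+\xi)$ is at most $(1+\delta)\Gamma(\alpha+k)$ for all $k\ge0$. It is at least $(1-\delta)\Gamma(\alpha+k)$ for $k\le R/4$.*

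*b) For real $t$, the function $\log(1+\xi)$ is holomorphic on $|z-t|\le r/(2\Lambda)$. On this disc its second derivative is bounded in modulus by $(\alpha-1)/(4t^2)$ if $t\ge r$, and by $h''(t)/2$ if $t\le r$.*

(Proof in appendix F.) We call $fe^{-h}(1+\xi)$ the *corrected soft part*.

**Lemma 6.** *Let $\ell_1,\dots,\ell_n$ be nonzero affine forms with nonnegative coefficients. Consider $\int\prod_jg_j(x_j)\prod_i\ell_i(x)\,dx$ over poly many positive variables. Suppose that $s$ of the $g_j$ are remainders, restricted to an interval $[1/\mathrm{poly},\mathrm{poly}]$, and that the others are soft parts or corrected soft parts. Assume $1\le\alpha_j\le\mathrm{poly}$, $0\le b_j\le\mathrm{poly}$, and*

$$\mu:=\nu+R^{-2}\min_j\min(\alpha_j-1,1)\ge1/\mathrm{poly}.$$

*Then the integral can be approximated in time $\exp\big(\tilde O(s+r^{-3}\mu^{-3/2})\big)$.*

(Proof in appendix G.)

## 7 Complexity of the general problem

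**Theorem 1.** *For arbitrary $\beta$ and observations, $p$ can be approximated with one pass over the causes*

*a) in time $m\cdot\exp(\tilde O(n^{9/10}))$ if all $\alpha_j\ge1$;*

*b) in time $m\cdot\exp(\tilde O(n^{3/(a+3)}))$ if all $\alpha_j\ge a>1$.*

*The space obeys the same bounds without the factor $m$. The constants in b) depend only on $\min(a,2)$.*

Proof in appendix H.

Idea: Split each prior into its soft part and its remainder, and multiply out. Under the posterior only a few causes use their remainder, so we can enumerate them. In b), causes that explain few observations need no remainder at all, by Lemma 5.

In particular the time is quasi-polynomial for $a\ge2+\log n$. For very small $\alpha_j$ the situation is different.

**Theorem 2.** *Let $n$ be even. A deterministic one-pass algorithm that computes $p$ within a factor $2$ for all symmetric priors needs at least $\binom{n-1}{n/2-1}$ bits of memory.*

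Proof in appendix I.

## 8 Sparse $\beta(w|z)$

The interaction graph of [1] joins two observations if some cause can explain both. If it has tree width $w$, each cause explains at most $w+1$ observations, since these form a clique. The converse fails: the tree width can be of order $n$ when each cause explains just two observations. For approximation, a bound on these cliques is enough.

**Theorem 3.** *Fix $a>1$. Suppose that all $\alpha_j\ge a$, and that for each $j$ at most $\Delta$ indices $i$ have $\beta_{ij}>0$. Then $p$ can be approximated with one pass in time $m\cdot\exp(\tilde O(\Delta^3))$.*

Proof: Apply Lemma 1 with $\kappa=1/(4n)$, and subdivide so that $\min(a,2)\le\alpha_j\le4$. Every nonzero term of (2) has all $k_j\le\Delta$. Take $R=4\Delta+\Lambda$ and replace each prior by its corrected soft part. By Lemma 5 each term changes by a negligible relative amount. Now apply Lemma 6 with $s=0$. ∎

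## 9 Bayesian estimate of the mixtures

As in [1], add a virtual observation that has probability $1$ under $z_j$ and $0$ under every other cause. If $\tilde p_j$ is the resulting value of (1), then

$$\mathbb E[\theta_j|w_1,\dots,w_n]=\frac{\tilde p_j}{(n+|\alpha|)\,\tilde p}.$$

The new observation increases $n$ and $\Delta$ by at most one. Approximating the numerator and the denominator gives:

**Theorem 1'.** *For any given cause $z_j$, Theorem 1 also holds for $\mathbb E[\theta_j|w_1,\dots,w_n]$.*

**Theorem 3'.** *For any given cause $z_j$, Theorem 3 also holds for $\mathbb E[\theta_j|w_1,\dots,w_n]$.*

## 10 Conclusions and outlook

For every log-concave Dirichlet prior, marginal inference with a guaranteed relative error needs neither randomness nor exponential time. These are statements about complexity, and the hidden factors are far too large for practical use.

We do not obtain polynomial time. We also do not know whether Theorem 3 holds for the uniform prior, or whether quasi-polynomial time is possible for arbitrary $\beta$ and some fixed $a$.

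# Appendices

## A Mathematical notations and standard facts

**Norms.** For a tensor, $|\cdot|$ is the Euclidean norm of its entries. We write $\|f\|_q=(\mathbb E|f|^q)^{1/q}$.

**Scales.** Sums of functions of scale $\rho$ have scale $\rho$. The Schwarz lemma gives two further facts. If the defining inequality holds with $C$ in place of $2$, then $\phi$ has scale $\rho/(C+1)$. If $\phi$ has scale $\rho$, then $|\phi''(z)-\phi''(t)|\le\phi''(t)/2$ for $|z-t|\le\rho/6$, so $\sqrt{\phi''}$ is holomorphic on $|\mathrm{Im}\,z|\le\rho/6$.

**Hermite expansions.** Let $f=\sum_lf_l$ be the expansion of a function of $G$ by degree. Then

$$\|\nabla^kf\|_2^2=\sum_ll(l-1)\cdots(l-k+1)\|f_l\|_2^2.$$

Polynomials of degree $D$ satisfy $\|Q\|_4\le3^{D/2}\|Q\|_2$. The operator $P_\rho f=\sum_l\rho^lf_l$ is a contraction on every $L^q$ for $0\le\rho\le1$. By complex hypercontractivity [14], it is a contraction on $L^4$ for all $\rho$ in the lens $|\rho\pm i/\sqrt3|\le2/\sqrt3$. This lens is the region $\big|\arg\frac{1+\rho}{1-\rho}\big|\le\pi/3$.

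**Log-concave laws.** Affine images of log-concave laws are log-concave. A nonnegative log-concave variable $Y$ with mean $1$ satisfies $\mathbb P(Y\le t)\le t$ and $\mathbb EY^k\le k!$ [15]. Hence $\mathbb P(Y\ge t)\le2e^{-t/2}$.

For a density proportional to $e^{-V}$ on a convex domain, with $\nabla^2V\succ0$, the Brascamp–Lieb inequality [16] states that $\mathrm{Var}\,f\le\mathbb E[\nabla f\cdot(\nabla^2V)^{-1}\nabla f]$.

**Polynomials in one variable.** Let $Q$ have degree at most $\Lambda$. If $|Q|\le A$ on a unit interval, then $|Q(z)|\le A\exp(C\Lambda\sqrt y)$ at complex distance $y$ from it (Bernstein's lemma).

The Laguerre polynomials satisfy $|L_k^{(\gamma)}(x)|\le\binom{k+\gamma}{k}e^{x/2}$ for $\gamma,x\ge0$ [17, 22.14.13]. Expanding $Q$ in them and using Cauchy–Schwarz gives, for $1\le\alpha\le4$ and $t\ge0$,

$$|Q(t)|\le C\Lambda^2e^{3t/2}\|Q\|_*,\qquad\text{where }\|Q\|_*^2=\int_0^\infty Q(x)^2x^{\alpha-1}e^{-3x}dx. \tag{5}$$

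## B Proof of Lemma 1

In (1), split each $\langle\beta_J\rangle$ into its light and heavy parts and multiply out. Let $U$ be the union of the blocks of size at least $2$ that take the light part. These blocks contribute $b(U)$. The remaining blocks are light singletons or heavy blocks. By (1) for the heavy causes, they contribute $I_U$.

Keeping in (1) only the partitions in which all elements of $U$ are singletons shows that $\tilde p\ge I_U\prod_{i\in U}\langle\beta_i\rangle$. With $X_i=2/\langle\beta_i\rangle$ and $X^J=\prod_{i\in J}X_i$, we get

$$\sum_U2^{|U|}\frac{b(U)I_U}{\tilde p}\le\sum_Ub(U)X^U\le\exp\sum_{|J|\ge2}(|J|-1)!\langle\beta_J\rangle'X^J\le\exp\sum_{j\text{ light}}\alpha_j\sum_{l\ge2}\frac{(2q_j)^l}{l}.$$

The inner sum is at most $4q_j^2\le4\kappa q_j$. So the right side is at most $e^{4\kappa n}\le2^{6\kappa n}$, and Markov's inequality gives the claim. ∎

## C Proof of Lemma 2

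Put $u_{tj}=v_j\cdot X_t$, $\gamma_{tj}=\phi_j''(u_{tj})$ and $H_t=\sum_j\gamma_{tj}v_jv_j^T\succeq\mathrm{Id}$. We use two estimates.

First, suppose that $Z_0=0$ and $Z_t+\eta H_tZ_t=Z_{t-1}+\sqrt\eta\,E_t$. Multiply by $2Z_t$ and use $2\sqrt\eta\,Z_t\cdot E_t\le\eta Z_t\cdot H_tZ_t+E_t\cdot H_t^{-1}E_t$. Summing gives, for every $t'$,

$$|Z_{t'}|^2+\eta\sum_{t\le t'}Z_t\cdot H_tZ_t\le\sum_tE_t\cdot H_t^{-1}E_t. \tag{6}$$

Second, suppose that $\sum_l(x_l\cdot x)^2\le A_1^2|x|^2$ for all $x$, and that all $|x_l'|\le A_2$. Applying the assumption to the columns of a matrix $S$ gives

$$\sum_l\langle x_l\otimes x_l',S\rangle^2\le A_2^2\sum_l|S^Tx_l|^2\le A_1^2A_2^2|S|^2. \tag{7}$$

Define $c_1=\sqrt2$ and $c_k=2\sum_{|\pi|\ge2}(|\pi|-1)!\prod_{J\in\pi}c_{|J|}$, where $\pi$ runs over partitions of $\{1,\dots,k\}$. We claim that for every $k$-tensor $S$ with $|S|\le1$, the vectors $Z_t=\langle\nabla^kX_t,S\rangle$ satisfy

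$$|Z_t|\le c_kL^{k-1},\qquad\sum_{t,j}\eta\gamma_{tj}\langle\nabla^ku_{tj},S\rangle^2\le c_k^2L^{2k-2}. \tag{8}$$

The first bound says that $|\nabla^k(v\cdot X_t)|\le c_kL^{k-1}$ whenever $|v|\le1$.

For $k=1$, differentiating (4) gives the recursion above with $E_t=\sqrt2S_t$. So (8) follows from (6).

For $k\ge2$, Faà di Bruno's formula gives the same recursion with

$$E_t=-\sqrt\eta\sum_jv_j\sum_{|\pi|\ge2}\phi_j^{(|\pi|+1)}(u_{tj})\Big\langle\bigotimes_{J\in\pi}\nabla^Ju_{tj},S\Big\rangle.$$

Cauchy's estimate gives $|\phi_j^{(l+1)}|\le2(l-1)!L^{l-1}\phi_j''$. Hence $E_t=\sum_j\sqrt{\gamma_{tj}}\,y_{tj}v_j$ with

$$|y_{tj}|\le\sum_{|\pi|\ge2}2(|\pi|-1)!L^{|\pi|-1}\sqrt{\eta\gamma_{tj}}\,\Big|\Big\langle\bigotimes_{J\in\pi}\nabla^Ju_{tj},S\Big\rangle\Big|.$$

By the definition of $H_t$ we have $E_t\cdot H_t^{-1}E_t\le\sum_jy_{tj}^2$.

For each $\pi$ apply (7), with the index $l=(t,j)$. By induction we may use the second bound of (8) for one block of $\pi$, and the first bound for the other blocks. The powers of $L$ multiply to $L^{k-1}$, so $|y|\le c_kL^{k-1}$. Now (6) proves (8).

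The generating function $\Theta(x)=\sum_kc_kx^k/k!$ solves $\Theta=\sqrt2x+2(-\log(1-\Theta)-\Theta)$. By the implicit function theorem it is analytic near $0$.

Finally, $|F^{(l)}(u)|\le A(2+|u|)\,l!\,(6L)^l$, so

$$|\nabla^kF(u)|\le A(2+|u|)L^k\sum_\pi|\pi|!\,6^{|\pi|}\prod_{J\in\pi}c_{|J|}.$$

The sum is the $k$-th derivative of $1/(1-6\Theta)$ at $0$, which is at most $C^kk!$. ∎

## D Proof of Lemma 3

Let $\tau=c/(Lk)^2$ and $P=P_{e^{-\tau}}$. Separating the degrees below and above $4k$ gives

$$\|(1-P)^kf\|_2^2\le\tau^{2k}\big((4k)^{2k}\|f\|_2^2+4^k\|\nabla^{2k}f\|_2^2\big)\le A^2(Cc)^{2k}.$$

Also $\|(1-P)^kf\|_6\le2^kA$. Since $\|\cdot\|_4\le\|\cdot\|_2^{1/4}\|\cdot\|_6^{3/4}$, a small $c$ gives $\|(1-P)^kf\|_4\le2^{-k-1}A$.

By the binomial formula, $f-(1-P)^kf=Pg$ with $\|g\|_4\le2^kA$. It remains to bound the $L^4$ distance of $Pg$ from the polynomials of degree $D$. By density we may assume that $g$ is a polynomial.

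Let $\varphi$ have $\|\varphi\|_{4/3}=1$ and annihilate all polynomials of degree at most $D$. The function $\rho\mapsto\mathbb E[\varphi P_\rho g]$ is holomorphic, is bounded by $\|g\|_4$ on the lens, and vanishes to order $D+1$ at $0$. With $w=\big(\frac{1+\rho}{1-\rho}\big)^{3/2}$, the map $\rho\mapsto\frac{w-1}{w+1}$ takes the lens conformally onto the unit disc and fixes $0$. The Schwarz lemma gives

$$|\mathbb E[\varphi Pg]|\le\big(1-\tanh(\tau/2)^{3/2}\big)^D\|g\|_4.$$

By duality the same bound holds for the distance. It is at most $2^{-k-1}A$ for $D=\lceil Ck\tau^{-3/2}\rceil=O(L^3k^4)$. ∎

## E Proof of Lemma 4

**Reduction to expectations.** For $0\le\lambda\le1$, the potential $V_\lambda=(1-\lambda)|x|^2/2+\lambda V$ also has the form (3), and $\int e^{-V_0}$ is known. We have

$$\frac{d}{d\lambda}\log\int e^{-V_\lambda}=-\mathbb E_\lambda\big[V-|x|^2/2\big]=-\lambda^{-1}\,\mathbb E_\lambda\big[V_\lambda-|x|^2/2\big].$$

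This derivative is monotone, and strong convexity bounds it by poly. So a Riemann sum with poly many points approximates its integral. It therefore suffices to compute $\mathbb EV$ and $\mathbb E|x|^2$ under $e^{-V}$ to any accuracy $1/\mathrm{poly}$.

**Convergence of (4).** Let $\bar X$ be the stationary solution of $d\bar X=-\nabla V(\bar X)dt+\sqrt2\,dW$, where the increments of $W$ are $\sqrt\eta\,G_t$ and $\eta\le1$. Since $\nabla V$ is poly-Lipschitz, the points $\bar X_{t\eta}$ satisfy the recursion (4) up to an $L^2$ error $\eta^{3/2}\mathrm{poly}$. The map $(\mathrm{Id}+\eta\nabla V)^{-1}$ contracts by the factor $1/(1+\eta)$. Therefore

$$\|X_t-\bar X_{t\eta}\|_2\le\big((1+\eta)^{-t}+\sqrt\eta\big)\,\mathrm{poly}.$$

Choose $1/\eta$ and $T$ polynomial and large enough. It now suffices to compute $\mathbb EV(X_T)$ and $\mathbb E|X_T|^2$.

Each $u=v\cdot X_t$ with $|v|\le1$ is $\sqrt2$-Lipschitz and has mean at most poly in modulus, so $\|u\|_6\le\mathrm{poly}$. Lemmas 2 and 3 now give the following.

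$(*)$ If $F$ is as in Lemma 2 with $A\le\mathrm{poly}$, then $F(u)$ is within any prescribed $1/\mathrm{poly}$ in $L^4$ of a polynomial of degree $D=O(L^3\log^4N)$.

**A convex substitute for $\mathbb EV$.** Let $\mathcal P$ be the space of polynomials in $G$ of degree at most $2D$, and let $\Pi$ be the orthogonal projection onto it. Let $\Sigma$ consist of the multiples of $\delta'$ in $[-1/\delta',1/\delta']$, where $1/\delta'$ is an integer. Call a family $(\omega_s)_{s\in\Sigma}$ in $\mathcal P$ *feasible* if

$$\sum_s\omega_s=1,\qquad\|\omega_s\|_2\le1,\qquad\mathbb E[\omega_sQ^2]\ge0\ \text{ whenever }\deg Q\le D.$$

Choose $A\le\mathrm{poly}$ with $A\ge\|\phi_j'(v_j\cdot X_t)\|_2$ for all $j,t$. For $U\in\mathcal P$ and $Y\in\mathcal P^d$ put

$$\Phi_j(U)=\min_{\omega\text{ feasible}}\Big(\sum_s\phi_j(s)\,\mathbb E\omega_s+A\Big\|U-\sum_ss\,\omega_s\Big\|_2\Big),\qquad\mathcal V(Y)=\sum_j\Phi_j(v_j\cdot Y).$$

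The function $\mathcal V$ is convex and $MA$-Lipschitz. Given $\delta=1/\mathrm{poly}$, we claim that we can choose $\delta'=1/\mathrm{poly}$, and then $D$, such that for all $t$ and $Y$

$$\mathcal V(\Pi X_t)\le\mathbb EV(X_t)+\delta, \tag{9}$$

$$\mathcal V(Y)\ge\mathbb EV(X_t)+\mathbb E[\nabla V(X_t)\cdot(Y-\Pi X_t)]-\delta. \tag{10}$$

Fix $j$, and write $\phi=\phi_j$ and $u=v_j\cdot X_t$.

For (9), let $[u]$ be the nearest point of $\Sigma$, and take $\omega_s=\Pi1_{\{[u]=s\}}$. This family is feasible because $Q^2\in\mathcal P$. It gives

$$\Phi_j(\Pi u)\le\mathbb E\phi([u])+A\|u-[u]\|_2.$$

Since $|u-[u]|\le\delta'(1+u^2)$, the right side is at most $\mathbb E\phi(u)+\delta'\,\mathrm{poly}$.

For (10), Taylor's formula gives

$$\phi(s)=\phi(u)+\phi'(u)(s-u)+\int_0^1(1-\tau)F_{s,\tau}(u)^2\,d\tau,$$

where $F_{s,\tau}(u)=(s-u)\sqrt{\phi''((1-\tau)u+\tau s)}$. Statement $(*)$ applies to $F=F_{s,\tau}$. If $Q$ is the resulting polynomial, every feasible family satisfies

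$$\mathbb E[\omega_sF^2]\ge\mathbb E[\omega_s(F^2-Q^2)]\ge-\|F-Q\|_4\|F+Q\|_4.$$

Multiply Taylor's formula by $\omega_s$, sum over $s$ and take expectations. By the choice of $A$,

$$\Phi_j(U)\ge\mathbb E\phi(u)+\mathbb E[\phi'(u)(U-u)]-\delta/(2M).$$

By $(*)$ with $F(u)=u$, replacing $U-u$ by $U-\Pi u$ costs at most another $\delta/(2M)$. Summing over $j$ proves (10).

**The algorithm.** Let $\mathrm{prox}(Y')$ be the minimizer of $\eta\mathcal V(Y)+\frac12\|Y-Y'\|_2^2$. This map is $1$-Lipschitz. Starting from $Y_0=0$, compute

$$Y_t=\mathrm{prox}(Y_{t-1}+\sqrt{2\eta}\,G_t)$$

to accuracy $\sqrt\delta$. Here $G_t$ is a vector of formal variables.

Projecting (4) gives $\Pi X_{t-1}+\sqrt{2\eta}\,G_t=\Pi X_t+\eta\Pi\nabla V(X_t)$. For this value of $Y'$, (9) and (10) show that the objective at $Y$ exceeds that at $\Pi X_t$ by at least $\frac12\|Y-\Pi X_t\|_2^2-2\eta\delta$. So its minimizer is within $2\sqrt\delta$ of $\Pi X_t$. By induction,

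$$\|Y_t-\Pi X_t\|_2\le3t\sqrt\delta.$$

For small $\delta$, (9), (10) and $(*)$ now show that $\mathcal V(Y_T)$ and $\|Y_T\|_2^2$ are the required estimates.

**Running time.** In the Hermite basis, each step is a bounded convex program with explicit semidefinite and norm constraints, of size $N^{O(D)}$. Since $\|Q^2\|_2\le3^D\|Q\|_2^2$, the feasible families contain a ball of radius $3^{-D}/|\Sigma|$ around $\omega_s=1/|\Sigma|$, inside the affine space $\sum_s\omega_s=1$. The ellipsoid method [18] therefore solves each program in time $N^{O(D)}$. ∎

## F Proof of Lemma 5

Let $\chi(t)=\exp(-B\psi(\Lambda(2-t/r)))$ be the factor of $e^{-h}$ that comes from the lower wall, and let $\tau(t)=\sigma(\Lambda t/r)$. For $t\ge0$ we have $1-\chi\le1-\chi\tau\le Ce^{-t/r}$.

We look for a polynomial $Q_0$ of degree at most $\Lambda$ such that

$$\int_0^\infty QQ_0\,\chi\tau\,t^{\alpha-1}e^{-3t}dt=\int_0^\infty Q\,(1-\chi)f\,dt\qquad\text{whenever }\deg Q\le\Lambda. \tag{11}$$

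By (5), the form on the left differs from the inner product of $\|\cdot\|_*$ by at most $C\Lambda^4r$ in norm. The functional on the right has norm at most $C\Lambda^2r$. So (11) is a well-conditioned linear system, and its solution has $\|Q_0\|_*\le C\Lambda^2r$. By (5) again, $|Q_0(t)|\le C\Lambda^{-5}e^{3t/2}$ for $t\ge0$. Put

$$\xi(t)=Q_0(t)\,\tau(t)\,e^{-2t}.$$

a) By (11), the functions $f\chi(1+\xi)$ and $f$ have the same moments up to order $\Lambda$. Their difference is at most $Ce^{-t/2}f$ in modulus. So for $k>\Lambda$ their $k$-th moments differ by at most $C(2/3)^k\Gamma(\alpha+k)$, a negligible relative amount.

The upper wall can only decrease the moments. For $k\le R/4$ it does so negligibly, because a $\Gamma(\alpha+k,1)$ variable exceeds $R$ with probability at most $2^{\alpha+k}e^{-R/2}$.

b) Let $t\ge r$. Bernstein's lemma gives $|\xi|\le C\Lambda^{-5}e^{-t/2}$ on the disc of radius $\min(t/2,\Lambda^{-2})$ around $t$. On the disc of half that radius, Cauchy's estimate bounds $|(\log(1+\xi))''|$ by $C/(\Lambda t^2)$. This is at most $(\alpha-1)/(4t^2)$ for large $\Lambda$.

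Let $t\le r$ and $y=\max(-t,0)$. On the disc of radius $r/\Lambda$ around $t$,

$$|\xi|\le C\Lambda^{-5}\exp\big(C\Lambda\sqrt{y+r}+2y-\Lambda y/r\big)\le C\Lambda^{-5}.$$

On the disc of half that radius, the second derivative of $\log(1+\xi)$ is at most $C\Lambda^{-3}/r^2$ in modulus. This is less than half of $h''(t)$, which is at least $B\Lambda^2/(4r^2)$. The same bounds give $|\xi|\le1/2$ on $\mathbb R$. ∎

## G Proof of Lemma 6

**The remainders.** We have $\psi'\le2\psi$. Hence $|H'|\le\mathrm{poly}\cdot H$ on the interval in question, and $|(\log(1-e^{-H}))'|\le|H'|/H\le\mathrm{poly}$. Also $0\le\partial_j\log\ell_i\le1/x_j$.

So the logarithm of the integrand is poly-Lipschitz in these $s$ variables, and a grid of $N^{O(s)}$ points gives a negligible relative error. All terms of the grid sum are positive, so it suffices to approximate each of them.

We may thus assume $s=0$. We also normalize each $\ell_i$ so that its coefficients, including the constant, add up to $1$.

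**The logarithms.** Define a convex function $\lambda$ on $\mathbb R$ by

$$\lambda''(t)=\big(\tanh(\Lambda t/r)/t\big)^2,\qquad\lambda(1)=0,\qquad\lambda'(1)=-1.$$

For $t\ge r$ we have $|\lambda''(t)-t^{-2}|\le4e^{-2\Lambda}t^{-2}$. So $\lambda+\log$ is negligible on $[r,3R]$. Put

$$\phi_j(t)=(\alpha_j-1)\lambda(t)+b_jt+H(t)-\log(1+\xi_j(t)),\qquad V(x)=\sum_j\phi_j(x_j)+\sum_i\lambda(\ell_i(x)),$$

where $\xi_j=0$ for an uncorrected soft part. On the box $[r,3R]^d$ all $\ell_i$ take values in $[r,3R]$. There $e^{-V}$ agrees with our integrand up to a negligible relative error.

Since $\log t\le t-1$ and $-\lambda(t)\le t-1$, both functions are at most $2^d\exp(\mathrm{poly}\cdot\sum_j|x_j|-\sum_jh(x_j))$. On $[1,2]^d$ both are at least $e^{-\mathrm{poly}}$. These polynomials do not depend on $B$. For large $B$, the growth of $h$ therefore makes the part outside the box negligible in both integrals.

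**The assumptions of Lemma 4.** The logarithmic derivatives of $\sigma(z)$ and $\tanh(z)/z$ are bounded on $|\mathrm{Im}\,z|\le1$. So $\lambda$ and $H$ have scale $cr/\Lambda$. By Lemma 5b, the correction changes $\phi_j''$ by at most half of its uncorrected value, so $\phi_j$ has scale $cr/\Lambda$ too.

On $[2r,2R]$ we have $\lambda''\ge1/(8R^2)$, and outside we have $h''\ge B/4$. Hence $\nabla^2V\succeq c\mu\,\mathrm{Id}$. The linear parts of the $\ell_i$ have norm at most $1$. After rescaling $x$, Lemma 4 applies with $L=C\Lambda/(r\sqrt\mu)$. ∎

## H Proof of Theorem 1

By section 4 it suffices to approximate (2). The errors below add up to $O(\epsilon)$, and we rescale $\epsilon$ at the end.

### Part a)

Take $\kappa=n^{-1/10}/4$. Subdivide so that $1\le\alpha_j<2$, which leaves $d\le n/\kappa$ causes. Let $r=\nu=\kappa^2$ and $R=N^2$.

Draw $(y,\theta)$ from the posterior, and *mark* each cause independently with probability $1-e^{-H(\theta_j)}$. Let $S$ be the marked set. Then $I\cdot\mathbb P(S=S_0)$ is the integral with remainders on $S_0$ and soft parts elsewhere, divided by $\prod_j\Gamma(\alpha_j)$.

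Given $y$, the marks are independent. The density of $\theta_j$ is at most $1$, its second moment is at most $2k_j^2+18$, and it exceeds $R$ with negligible probability. So, up to a negligible term, $j$ is marked with probability at most

$$3r+\min\big(1,\nu(2k_j^2+18)\big)\le21\kappa^2+2\kappa k_j.$$

Summing over $j$ gives $\mathbb E2^{|S|}\le\exp(23\kappa n+1)$.

Thus, except with probability $\epsilon$, we have $|S|\le s=O(\kappa n+\log N)$ and all $\theta_j\in[1/\mathrm{poly},\mathrm{poly}]$. Enumerate the sets of size at most $s$ and apply Lemma 6 to each. The exponent of the running time is $\tilde O(\kappa n+\kappa^{-9})=\tilde O(n^{9/10})$.

### Part b)

We may assume $a\le\log N$, since at that value $n^{3/(a+3)}$ is already bounded. Take $\kappa=1/(4n)$ and subdivide so that $a\le\alpha_j<2a$. All expectations now refer to the posterior, under which $\theta$ is log-concave.

**Few coordinates are far below their means.** We claim that for every set $S$ of causes and every $t>0$,

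$$\mathbb P(\theta_j\le t\,\mathbb E\theta_j\text{ for all }j\in S)\le(e^2t)^{(a-1)|S|}. \tag{12}$$

Let $W=-\sum_{j\in S}\log(\theta_j/\mathbb E\theta_j)$ and $F(u)=\log\mathbb Ee^{uW}$. For $0\le u<a-1$, the law tilted by $e^{uW}$ has a potential with Hessian at least $(a-1-u)\,\mathrm{diag}(\theta_j^{-2})$. The Brascamp–Lieb inequality gives $F''(u)\le|S|/(a-1-u)$.

The bound $\mathbb P(Y\le t)\le t$ gives $F'(0)\le|S|$. Taylor's formula then yields $F(a-1)\le2(a-1)|S|$, and Markov's inequality proves (12).

**The algorithm, given rough means.** Suppose that we know numbers $\bar\theta_j$ within a factor $C_0=2^{11}$ of $\mathbb E\theta_j$. Put

$$K=e^2C_0\big(a+n^{1/(a+3)}\big),\qquad r=\Lambda^{-9},\qquad R=K\Lambda^2,\qquad\nu=0.$$

Call $j$ *large* if $\bar\theta_j>K$, and *small* otherwise. Since $\mathbb E\theta_j=\alpha_j+\mathbb Ek_j$, a large cause has $\mathbb Ek_j\ge K/(2C_0)$. So there are at most $2C_0n/K$ large causes.

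For a large cause, use the variable $x_j=K\theta_j/\bar\theta_j$, and mark it with probability $1-e^{-h(x_j)}$. The log-concave tail bound shows that $x_j>R$ has negligible probability. So, except with negligible probability, all marked causes lie in the set $S'$ of large causes with $x_j\le1$. Summing (12) over all subsets of the large causes gives

$$\mathbb E2^{|S'|}\le\exp\big(n(e^2C_0/K)^a\big)\le\exp\big(n^{3/(a+3)}\big).$$

Let $\mathcal G$ be the event that at most $s=O(n^{3/(a+3)}+\log N)$ causes are marked, and that their $x_j$ lie in $[1/\mathrm{poly},\mathrm{poly}]$. Then $\mathbb P(\mathcal G)\ge1-\epsilon$.

Subdivide the small causes further, so that $\min(a,2)\le\alpha_j\le4$. Their means are still at most $C_0K$. Given $k_j>R/4$, we have $\theta_j\ge R/8$ with probability at least $1/2$. So the tail bound shows that $\mathbb P(k_j>R/4)$ is negligible.

Now use corrected soft parts for the small causes, remainders for the marked causes, and soft parts for the other large causes. Sum over all marked sets of size at most $s$, keeping the normalizing constants of the priors. By (2), the result is

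$$I\cdot\mathbb E\Big[1_{\mathcal G}\prod_{j\text{ small}}\frac{M_j(k_j)}{\Gamma(\alpha_j+k_j)}\Big],$$

where $M_j(k)$ is the $k$-th moment of the corrected soft part. By Lemma 5a this is $(1\pm O(\epsilon))I$. Lemma 6 approximates it in time $\exp(\tilde O(s+K^3))=\exp(\tilde O(n^{3/(a+3)}))$.

**Finding the rough means.** Multiplying the integrand by one more form $\ell$ multiplies $\mathbb E\theta_j$ by $\mathbb E[YY']$, where $Y=\theta_j/\mathbb E\theta_j$ and $Y'=\ell/\mathbb E\ell$. Both variables are log-concave with mean $1$. Cauchy–Schwarz gives $\mathbb E[YY']\le2$. With probability at least $1/2$ both exceed $1/4$, so $\mathbb E[YY']\ge1/32$.

We add the forms one at a time. For the empty product the means are $\alpha_j$. Suppose that we know the means for $\ell_1\cdots\ell_i$ within a factor $2$. These numbers are within a factor $C_0$ of the means for $\ell_1\cdots\ell_{i+1}$, and of those for each product $\theta_j\ell_1\cdots\ell_{i+1}$.

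So the algorithm above approximates the integrals of these products with relative error $1/4$. Their ratios give the new means within a factor $2$. In total we need only poly many calls, each with at most $n+1$ forms. ∎

## I Proof of Theorem 2

Take one cause for each set $J\subseteq\{1,\dots,n\}$ with $|J|=n/2$ and $1\in J$. Let $\mathcal F$ be any family of such sets. Give cause $J$ the values $\beta_{iJ}=1/n$ if $i\in J$ and $J\in\mathcal F$, and $\beta_{iJ}=0$ otherwise.

After these comes one last cause. It has the value $1/n$ outside one such set $J^*$, and $0$ on $J^*$. All remaining probability goes to an unobserved event. Let every $\alpha_j$ equal $\tau=1/(8^{n+1}n!)$, and note that $m\le2^n$.

In a nonzero term of (1), every block has size at most $n/2$. If there are just two blocks, the one without $1$ must come from the last cause. The other block is then $J^*$, which must lie in $\mathcal F$. Since $\sum_\pi\prod_{J\in\pi}(|J|-1)!=n!$, we get

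$$n^n\tilde p\ge\tau^2\ \text{ if }J^*\in\mathcal F,\qquad n^n\tilde p\le n!\,(m\tau)^3\le\tau^2/8\ \text{ otherwise.}$$

The ratio $p/\tilde p$ is the same for all these inputs, so an estimate within a factor $2$ decides whether $J^*\in\mathcal F$. The memory state before the last cause therefore determines $\mathcal F$, which takes $\binom{n-1}{n/2-1}$ bits. ∎

## References

[1] H. Maennel (2020). Exact marginal inference in Latent Dirichlet Allocation. arXiv:2004.00115.

[2] D. Sontag, D. M. Roy (2011). Complexity of inference in Latent Dirichlet Allocation. *NIPS 2011*.

[3] D. M. Blei, A. Y. Ng, M. I. Jordan (2003). Latent Dirichlet Allocation. *Journal of Machine Learning Research 3*.

[4] A. Y. Lo (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Annals of Statistics 12*.

[5] I. Bárány, Z. Füredi (1987). Computing the volume is difficult. *Discrete & Computational Geometry 2*.

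[6] A. Barvinok, M. Rudelson (2021). A quick estimate for the volume of a polyhedron. arXiv:2112.06322.

[7] H. Guo, Vishvajeet N (2024). Deterministic approximation for the volume of the truncated fractional matching polytope. arXiv:2409.07283.

[8] A. Barvinok (2026). Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556.

[9] R. Ghanem, P. Spanos (1991). *Stochastic Finite Elements: A Spectral Approach*. Springer.

[10] J. B. Lasserre (2001). Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization 11*.

[11] L. Hodgkinson, R. Salomone, F. Roosta (2021). Implicit Langevin algorithms for sampling from log-concave densities. *Journal of Machine Learning Research 22*.

[12] F. Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics 4*.

[13] A. Eskenazis, P. Ivanisvili (2020). Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields 178*.

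[14] J. B. Epperson (1989). The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *Journal of Functional Analysis 87*.

[15] R. E. Barlow, F. Proschan (1965). *Mathematical Theory of Reliability*, chapter 2. Wiley.

[16] H. J. Brascamp, E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis 22*.

[17] M. Abramowitz, I. Stegun (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

[18] M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
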